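\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{oracle}{Oracle}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\vc}{vec}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\hd}[1]{\vspace{2mm}\noindent\textbf{#1}}

\title{Quantum SDP Solvers for Matrix Inequalities:\\ Exponential Speed-ups, Limitations, and Applications to Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

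\begin{document}
\maketitle

\begin{abstract}
We give a quantum algorithm for semidefinite programs (SDPs) whose constraints are $n\times n$ linear matrix inequalities, with running time poly-logarithmic in $n$. The variable is a matrix $X\succeq0$ of bounded trace. Each of the $m$ inequalities is a signed sum of $K$ terms $LXL^\dagger$ and $bb^\dagger$. The matrices $L$ are arbitrary sparse or block-encoded contractions, and the vectors $b$ are given as quantum states. No bound on the rank of $L$ and no condition number is assumed. The algorithm reaches error $\epsilon$ in time $\sqrt m\cdot\poly(K,\log m,\log n,\epsilon^{-1})$, and returns a classical description of a small circuit for the solution.

The earlier poly-logarithmic solver of Brand\~ao, Kalev, Li, Lin, Svore, and Wu handles scalar constraints of low rank, a class that has since been dequantized. Ours cannot be: it is complete for promise $\mathsf{BQP}$, and needs $\tilde\Omega(\sqrt n)$ classical queries even with sampling access. As an application, we certify reachability bounds for switched linear systems of exponentially large dimension.

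The main technical contribution is a compression lemma. An iterative method on amplitude-encoded data normally costs exponentially much in the number of iterations, because each iterate calls the circuit of its predecessor several times. We show that any iterate can be replaced by the solution of one well-conditioned linear system, specified by a few classical numbers, that is almost as good on every constraint.
\end{abstract}

\section{Introduction}

\hd{Motivation.} Quantum algorithms for SDPs offer two main kinds of guarantee. For arbitrary sparse data with $m$ scalar constraints in dimension $n$, the cost is $\sqrt m+\sqrt n$ times a polynomial in the other parameters, and this is optimal \cite{BS17,BKL,AG19}. For low-rank constraints supplied as quantum states, Brand\~ao, Kalev, Li, Lin, Svore, and Wu \cite{BKL} reduced the dependence on $n$ to a poly-logarithm. Low rank, however, also allows a classical algorithm with sampling access to run in time poly-logarithmic in $n$ \cite{CLLW}.

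Linear systems behave differently. There the operator may have full rank, only the right-hand side must be a preparable state, and the exponential speed-up has no such classical counterpart \cite{HHL}. In this paper we prove a result of that kind for SDPs. It answers the request in Ref.~\cite{BKL} for further SDPs in which quantum inputs are meaningful. For these SDPs it also overcomes an obstacle identified there, that of iterating on intermediate solutions held only as amplitudes.

\hd{The approximate feasibility problem for matrix inequalities.} Let $\X=\{X\in\C^{n\times n}:X\succeq0,\ \tr X\le1\}$. For $j\in[m]$ and $k\in[K]$ we are given matrices $L_{jk}\in\C^{n\times n}$ and vectors $b_{jk},c_{jk}\in\C^n$, all of norm at most $1$. We are also given signs $s_k\in\{\pm1\}$, matrices $0\preceq D_j,P_j\preceq I$, and numbers $a_j\in[-K,K]$. Put
\begin{equation}\label{eq:Z}
Z_j(X)=\sum_{k=1}^K s_k\big(L_{jk}XL_{jk}^\dagger+b_{jk}b_{jk}^\dagger\big),\qquad A_j=P_j-\sum_{k=1}^Kc_{jk}c_{jk}^\dagger .
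\end{equation}
Let $\Sol_\epsilon$ be the set of $X\in\X$ with
\begin{equation}\label{eq:SDP}
Z_j(X)\preceq D_j+\epsilon I\quad\text{and}\quad\tr(A_jX)\le a_j+\epsilon\qquad\forall\,j\in[m].
\end{equation}
The task is to output some $X\in\Sol_\epsilon$, or to report correctly that $\Sol_0=\emptyset$.

Matrix inequalities usually arise in this form. A two-sided term is a difference of two terms of \eqref{eq:Z}, since
\[
2(LXM^\dagger+MXL^\dagger)=(L+M)X(L+M)^\dagger-(L-M)X(L-M)^\dagger .
\]
Several variables are diagonal blocks of one variable. An equation $Z_j(X)=0$, which stands for $n^2$ real linear equations, is a pair of inequalities. A bound $\tr X\le R$ is handled by rescaling $\epsilon$ to $\epsilon/R$. The slack $\epsilon I$ allows error $\epsilon$ in each scalar constraint $v^\dagger Z_j(X)v\le v^\dagger D_jv$ with $\|v\|=1$. It is thus the notion of approximate feasibility in Ref.~\cite{BKL}, applied to a continuum of constraints.

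\subsection{Quantum SDP solvers with poly-logarithmic dependence on $n$}

A unitary is an \emph{$(\alpha,\zeta)$-block-encoding} of $M$ if $\alpha$ times its top-left block is within $\zeta$ of $M$ in operator norm. Rectangular matrices are padded with zeros. We use the following oracles, together with their inverses and controlled versions.

\begin{oracle}[Oracle for matrices]\label{ora:mat}
Controlled on $\ket{j,k}$, it applies a $(1,0)$-block-encoding of $L_{jk}$ with $O(\log n)$ ancilla qubits. The same access is given to $D_j$ and $P_j$.
\end{oracle}

\begin{oracle}[Oracle for vectors]\label{ora:vec}
Controlled on $\ket{j,k}$, it maps $\ket0\ket0$ to $\ket0\otimes b_{jk}+\ket1\otimes(\cdots)$. The same access is given to $c_{jk}$.
\end{oracle}

\begin{oracle}[Oracle for $a_j$]\label{ora:a}
It maps $\ket j\ket0$ to $\ket j\ket{a_j}$.
\end{oracle}

For $s$-sparse matrices, Oracle~\ref{ora:mat} follows from entry access at a cost polynomial in $s$ \cite{GSLW}. So the theorem below also covers classical sparse input with preparable vectors.

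\begin{theorem}[informal; see Theorem~\ref{thm:main}]\label{thm:intro}
Problem \eqref{eq:SDP} can be solved with $\sqrt m\cdot\poly(K,\log m,\log n,\epsilon^{-1})$ quantum gates and queries. The solution is $X=VV^\dagger$, where $V$ has $\poly(K,\log m,\epsilon^{-1})$ columns. It is returned as a classical description of a circuit of size $\poly(K,\log m,\log n,\epsilon^{-1})$ that block-encodes $V$.
\end{theorem}

Expectation values $\tr(OX)$ of block-encoded observables can be estimated from this circuit. Under the customary bounds $R$ and $\tilde R$ on the primal and dual solutions, the theorem also computes optimal values, in time polynomial in $R\tilde R/\epsilon$ (Corollary~\ref{cor:opt}). It extends to averages of exponentially many terms $LXL^\dagger$, such as dephasing maps and group twirls (Corollary~\ref{cor:avg}).

\hd{Comparison with the quantum input model.} Suppose there are no matrix inequalities and the $P_j$ have low rank. Then \eqref{eq:SDP} is the problem of Ref.~\cite{BKL}, because any missing trace can be placed in $I/n$. Their state preparation oracle implements ours when its purifying register has polynomial dimension, as in their example of low-rank measurements. Theorem~\ref{thm:intro} keeps their optimal factor $\sqrt m$. It lets each constraint be an inequality between exponentially large matrices, and lets the positive part of $A_j$ have any rank. We do not recover their result for purifications in a large register.

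\subsection{Classical hardness and quantum limitations}

\begin{theorem}[informal; see Theorem~\ref{thm:classical}]
For succinctly given data and polynomial $m$, $K$, and $\epsilon^{-1}$, deciding \eqref{eq:SDP} is complete for promise $\mathsf{BQP}$. A classical algorithm needs $\tilde\Omega(\sqrt n)$ queries already for $m=1$, $K=2$, $2$-sparse data, and $\epsilon=\Theta(\log^{-2}n)$. This holds even with sampling access.
\end{theorem}

The restrictions in \eqref{eq:SDP} mark a real boundary.

\begin{theorem}[informal; see Theorem~\ref{thm:limits}]
Each of the following changes forces $\tilde\Omega(\sqrt n)$ quantum queries: requiring $\tr X=1$; giving the negative part of $A_j$ only as a block-encoding; or replacing the slack $\epsilon I$ by a slack of trace $\epsilon$.
\end{theorem}

\begin{remark}
The polynomial in Theorem~\ref{thm:intro} has high degree, and we have not optimized it. The theorem gives no speed-up for the Max-Cut relaxation, whose solution has trace $n$.
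\end{remark}

\subsection{Related works on quantum SDP solvers}

The multiplicative-weights solvers for general data \cite{BS17,AGGW,BKL,AG19} pay at least $\sqrt n$ to prepare Gibbs states. Their comparison with classical methods has recently been sharpened by a sublinear-time classical solver \cite{BDGV}. In the quantum state model, van Apeldoorn and Gily\'en \cite{AG19} replaced the rank bound of Ref.~\cite{BKL} by a trace-norm bound. They also showed that polynomial dependence on $1/\epsilon$ is necessary there. Minervini, Liu, and Wilde \cite{MLW} give a method in which the dimension enters only through temperature and norm parameters. Its cost is polynomial in the number of scalar constraints, which is $n^2$ for a single matrix equation.

Poly-logarithmic algorithms are known for particular matrix \emph{equations}, such as Lyapunov and Sylvester equations \cite{Clayton,BRR,SLBB,WL}. They rely on formulas for the solution and on conditioning assumptions. Serry and Liu \cite{SL} prove $\mathsf{BQP}$-completeness for succinct Lyapunov and linear-quadratic regulator problems. Our hardness proof is of the same type and follows the clock construction of Ref.~\cite{HHL}; the new part of our completeness result is the algorithm. A general system of matrix inequalities has no solution formula, and we know of no earlier poly-logarithmic algorithm for it.

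Gradient descent on amplitude-encoded vectors was studied by Rebentrost et al.~\cite{RSWPL}, with cost exponential in the number of steps. Kerenidis and Prakash \cite{KP} avoid that growth when the update is affine. Our updates are nonlinear.

\subsection{Techniques}

\hd{Frank--Wolfe iteration.} We smooth the largest violation following Nesterov \cite{Nesterov}, and minimize it with Hazan's Frank--Wolfe method for SDPs \cite{Hazan}. Each step adds one column to a factor $V$ of $X=VV^\dagger$. The column is a lowest eigenvector of the gradient. The gradient has full rank, but it is bounded below by $-BB^\dagger$ for a matrix $B$ with few, preparable columns. Filtering those columns finds the eigenvector without a search over $n$ dimensions.

This step calls the circuit for $V$ many times. After $T=\poly(1/\epsilon)$ steps the circuit would have size exponential in $T$.

\hd{Domination of Gram matrices.} We have $Z_j(VV^\dagger)=WJW^\dagger$, where $J$ is a diagonal sign matrix and $W$ collects the columns of all $L_{jk}V$ and $b_{jk}$. Because of the signs, the constraint is not convex in $V$. Suppose, however, that another factor gives a matrix $W'$ with $W'^\dagger W'\preceq W^\dagger W$. By Douglas's factorization lemma \cite{Douglas}, $W'=SW$ for a contraction $S$. Then $W'JW'^\dagger=S(WJW^\dagger)S^\dagger$, so the positive part has not grown in norm. The condition $W'^\dagger W'\preceq W^\dagger W$ \emph{is} convex in the new factor, and it compares two small matrices whose entries can be measured.

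\hd{Compression of an iterate.} We enforce this condition with Lagrange multipliers, adding one for each violation found. The minimizer of the Lagrangian solves a linear system that refers only to the input and the multipliers.

\begin{lemma}[informal; see Lemma~\ref{lem:compress}]
From a circuit for $U$ one can learn $O(K^2/\delta^2)$ classical multipliers specifying a matrix $V$ whose Gram matrices are dominated, up to $\delta$, by those of $U$. The circuit for $V$ does not call the circuit for $U$.
\end{lemma}

Compressing after every step keeps all circuits of polynomial size. The lemma plays the role that Jaynes' principle plays in Refs.~\cite{LRS,BKL}, and its mistake-driven analysis is modelled on theirs. They replace a state by a Gibbs state that agrees with it on given tests. We replace a factor by a resolvent applied to a preparable vector. The resolvent satisfies only one-sided comparisons, but it is cheap to prepare for operators of any rank.

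\subsection{Application: Reachability bounds for switched systems}

Consider $x_{t+1}=M_{j_t}x_t+u_tb$ with $x_0=0$. An adversary chooses the modes $j_t\in[m]$ and inputs with $\sum_t|u_t|^2\le1$. Every $X\succeq0$ with
\begin{equation}\label{eq:switch}
M_jXM_j^\dagger+bb^\dagger\preceq X\qquad\forall\,j\in[m]
\end{equation}
certifies that $|c^\dagger x_t|^2\le c^\dagger Xc$ at all times. Optimizing such ellipsoidal bounds is a standard use of SDPs in control \cite{BEFB}. With one mode the problem reduces to a Lyapunov equation. With two or more it does not.

\begin{theorem}[informal; see Corollary~\ref{cor:switch}]
Let $\|M_j\|\le1-\gamma$ for all $j$. In time $\sqrt m\cdot\poly(R,\gamma^{-1},\epsilon^{-1},\log m,\log n)$ one can find an exact solution of \eqref{eq:switch} whose bound exceeds by at most $\epsilon$ the best bound of any solution with trace at most $R$.
\end{theorem}

\subsection{Open questions}
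\begin{itemize}
\item What is the optimal dependence on $K$ and $1/\epsilon$?
\item Does Theorem~\ref{thm:intro} extend to maps built from general channels, given circuits for them and their adjoints? The Gram matrices then act on a large environment, and the multipliers are no longer classical.
\item Which other iterative algorithms on amplitude-encoded data admit a compression step?
\end{itemize}

\hd{Organization of the appendices.} Appendix~\ref{app:master} reduces the problem to two subroutines, and Appendix~\ref{app:tools} collects quantum primitives. Appendix~\ref{app:compress} proves the compression lemma. Appendix~\ref{app:solver} completes the solver. Appendix~\ref{app:lower} contains the lower bounds, and Appendix~\ref{app:switch} the application.

\appendix

\section{Feasibility of matrix inequalities}\label{app:master}

We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$ for the operator, Frobenius, and trace norms, and $M_+$ for the positive part of a Hermitian matrix. We assume $0<\epsilon\le1$. By padding with zeros and repeating constraints, we take $n$ and $m$ to be powers of two.

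\subsection{A normal form}

An instance in \emph{normal form} consists of $Z_j$, $P_j$, and $a_j$ as in the introduction, and asks us to minimize over $\X$ the function
\begin{equation}\label{eq:g}
g(X)=\max_{j\in[m]}\big\{\|Z_j(X)_+\|+\tr(P_jX)-a_j\big\}.
\end{equation}

\begin{lemma}\label{lem:normal}
An instance of \eqref{eq:SDP} yields an instance in normal form, with $2m$ constraints and $2K$ terms, such that for all $X\in\X$,
\[
X\in\Sol_0\ \Longrightarrow\ g(X)\le0,\qquad\qquad g(X)\le\epsilon^2/9\ \Longrightarrow\ X\in\Sol_\epsilon .
\]
\end{lemma}

\begin{proof}
We use $K$ positive and $K$ negative signs, and set unused terms to zero.

For a scalar constraint, keep $P_j$, use the bound $a_j+K$, and take
\[
Z(X)=\Big(K-\sum_kc_{jk}^\dagger Xc_{jk}\Big)\ket0\bra0 .
\]
This has $K$ positive terms with $b=\ket0$ and $K$ negative terms with $L=\ket0c_{jk}^\dagger$. Since $Z(X)\succeq0$ on $\X$, its contribution to \eqref{eq:g} is exactly $\tr(A_jX)-a_j$.

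For a matrix inequality, put $\epsilon_0=\epsilon/3$ and $M=\sqrt{\epsilon_0}\,(D_j+\epsilon_0I)^{-1/2}$, a contraction. Replace $L_{jk}$ and $b_{jk}$ by $ML_{jk}$ and $Mb_{jk}$, and take $P=0$ and $a=\epsilon_0$. If $Z_j(X)\preceq D_j$, then $MZ_j(X)M\preceq\epsilon_0I$. Conversely, $MZ_j(X)M\preceq(\epsilon_0+\epsilon_0^2)I$ gives
\[
Z_j(X)\preceq(1+\epsilon_0)(D_j+\epsilon_0I)\preceq D_j+\epsilon I.\qedhere
\]
\end{proof}

From here through Theorem~\ref{thm:normal}, the symbols $m$, $K$, and $\epsilon$ refer to an instance in normal form.

\subsection{Smoothing}

Set $\mu=\epsilon/11$ and $\beta=\mu^{-1}\ln(2m)$. For Hermitian $Z$ define
\begin{equation}\label{eq:h}
h(Z)=\max_{Y\in\X}\Big\{\tr(YZ)-\mu\tr Y-\frac\mu2\|Y\|_F^2\Big\}.
\end{equation}

\begin{lemma}\label{lem:h}
The function $h$ is convex and $1$-Lipschitz in operator norm. Moreover:
\begin{enumerate}
\item $\|Z_+\|-\frac32\mu\le h(Z)\le\|Z_+\|$.
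\item The maximizer is $Y(Z)=(Z-\theta I)_+/\mu$, where $\theta=\theta(Z)$ is the least number $\theta\ge\mu$ with $\tr(Z-\theta I)_+\le\mu$.
\item $0\le h(Z+E)-h(Z)-\tr(Y(Z)E)\le\|E\|_F^2/(2\mu)$ for Hermitian $E$.
\item $h(SZS^\dagger)\le h(Z)$ whenever $\|S\|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function is a maximum of affine functions whose slopes lie in $\X$. This gives the first sentence and the upper bound in item 1. For the lower bound, take $Y=0$ or the projector onto a top eigenvector.

Completing the square shows that the maximizer is the Frobenius projection of $Z/\mu-I$ onto $\X$. This is item 2.

The lower bound in item 3 follows by taking $Y=Y(Z)$ in $h(Z+E)$. By strong concavity, the objective in \eqref{eq:h} at $Y'\in\X$ is at most $h(Z)-\frac\mu2\|Y'-Y(Z)\|_F^2$. Adding $\tr(Y'E)$ and maximizing over $Y'$ gives the upper bound.

For item 4, if $Y\in\X$ then $S^\dagger YS\in\X$, and its trace and Frobenius norm are at most those of $Y$.
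\end{proof}

Our potential is
\[
f(X)=\frac1\beta\ln\sum_{j=1}^me^{\beta\phi_j(X)},\qquad\phi_j(X)=h(Z_j(X))+\tr(P_jX)-a_j .
\]
It is convex, and $g-\frac32\mu\le f\le g+\mu$. Its gradient at $X$ is
\begin{equation}\label{eq:G}
G=\sum_jp_jG_j,\qquad p_j\propto e^{\beta\phi_j(X)},\qquad G_j=P_j+\sum_ks_kL_{jk}^\dagger\,Y(Z_j(X))\,L_{jk},
\end{equation}
where $\sum_jp_j=1$. Since $\|G_j\|\le K+1\le2K$, the function $f$ is $(K+1)$-Lipschitz in trace norm.

\begin{lemma}\label{lem:smooth}
Let $\kappa=11K^2\beta$. For $X,X'\in\X$, $\Delta=X'-X$, and $\tau\in[0,1]$,
\[
f(X+\tau\Delta)\le f(X)+\tau\tr(G\Delta)+\kappa\tau^2 .
\]
\end{lemma}

\begin{proof}
We have $\|\sum_ks_kL_{jk}\Delta L_{jk}^\dagger\|_F\le2K$. By item 3 of Lemma~\ref{lem:h},
\[
\phi_j(X+\tau\Delta)\le\phi_j(X)+\tau\tr(G_j\Delta)+2K^2\tau^2/\mu .
\]
Also $|\tr(G_j\Delta)|\le4K$, so Hoeffding's lemma gives
\[
\frac1\beta\ln\sum_jp_je^{\beta\tau\tr(G_j\Delta)}\le\tau\tr(G\Delta)+8K^2\beta\tau^2 .
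\]
Finally, $2/\mu\le3\beta$.
\end{proof}

\subsection{Master algorithm}

Fix $\tau=\mu/\kappa$ and $T=\lceil\tau^{-1}\ln(2K/\mu)\rceil$. The algorithm uses two subroutines.

\begin{oracle}[Descent direction]\label{ora:dir}
Given $V$ with $\|V\|_F\le1$, return a vector $x$ with $\|x\|\le1$ and $x^\dagger Gx\le\min_{X'\in\X}\tr(GX')+5\mu$, where $G$ is the gradient at $VV^\dagger$.
\end{oracle}

\begin{oracle}[Compression]\label{ora:comp}
Given $U$ with $\|U\|_F\le1$, return $V$ of the same shape with $\|V\|_F\le1$ and $f(VV^\dagger)\le f(UU^\dagger)+\mu\tau$.
\end{oracle}

The choice $V=U$ meets this specification. The purpose of Appendix~\ref{app:compress} is to meet it with a matrix $V$ that has a small circuit.

\begin{algorithm}[ht]
Let $V_0$ be the zero matrix with one column\;
\For{$t=0,\ldots,T-1$}{
Obtain $x_t$ by applying Oracle~\ref{ora:dir} to $V_t$\;
Form $U_t=[\sqrt{1-\tau}\,V_t,\ \sqrt\tau\,x_t]$\;
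Obtain $V_{t+1}$ by applying Oracle~\ref{ora:comp} to $U_t$\;}
Output $V_T$\;
\caption{Frank--Wolfe iteration with compression.}\label{alg:master}
\end{algorithm}

\begin{theorem}[Master algorithm]\label{thm:master}
Algorithm~\ref{alg:master} outputs $V_T$ with $T+1$ columns, $\|V_T\|_F\le1$, and $g(V_TV_T^\dagger)\le\min_\X g+\epsilon$.
\end{theorem}

\begin{proof}
Let $X^*$ minimize $f$ on $\X$. Put $X_t=V_tV_t^\dagger$ and $e_t=f(X_t)-f(X^*)$, so that $e_0\le2K$. By Oracle~\ref{ora:dir} and convexity,
\[
\tr\big(G(x_tx_t^\dagger-X_t)\big)\le\tr\big(G(X^*-X_t)\big)+5\mu\le-e_t+5\mu .
\]
Since $U_tU_t^\dagger=X_t+\tau(x_tx_t^\dagger-X_t)$, Lemma~\ref{lem:smooth} and Oracle~\ref{ora:comp} give
\[
e_{t+1}\le(1-\tau)e_t+5\mu\tau+\kappa\tau^2+\mu\tau=(1-\tau)e_t+7\mu\tau .
\]
Hence $e_T\le2Ke^{-\tau T}+7\mu\le8\mu$. Passing from $f$ to $g$ loses at most $\frac52\mu$.
\end{proof}

\section{Quantum primitives}\label{app:tools}

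Let $\xi$ be the allowed failure probability. Below, $\poly$ denotes a polynomial in $K$, $\epsilon^{-1}$, $\log m$, $\log n$, and $\log\xi^{-1}$. Each randomized step fails with probability at most $\xi/\poly$, and there are $\poly$ such steps, so we condition on all of them succeeding. Classical linear algebra on matrices of size $\poly$ is done to accuracy $1/\poly$ in time $\poly$.

\subsection{Explicit matrices}

A \emph{stored} matrix is a classically known matrix whose dimensions and entries are bounded by $\poly$.

\begin{definition}\label{def:explicit}
Start from the input matrices and vectors, $I_n$, $\ket0\in\C^n$, and stored matrices. Allow the following operations:
\begin{enumerate}
\item an adjoint, a product of two matrices, or a tensor product with a stored matrix;
\item a sum of $\poly$ matrices;
\item $M\mapsto\chi(M)$ for Hermitian $M$, where $\chi:\mathbb R\to\mathbb R$ is efficiently computable, and $|\chi(0)|$ and the Lipschitz constant of $\chi$ are at most $\poly$.
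\end{enumerate}
A matrix is \emph{explicit} if it is given by a formula in which these operations are nested to a depth bounded by an absolute constant.
\end{definition}

For matrices with $\poly$ columns, concatenation, extraction of a column, and passing between $V$ and $\vc V=\sum_iVe_i\otimes e_i$ each add constant depth. The data produced by Lemma~\ref{lem:normal} are explicit.

\begin{lemma}\label{lem:explicit}
Let $M$ be explicit and $\zeta\ge1/\poly$. In time $\poly$ one can write down a $(\poly,\zeta)$-block-encoding of $M$ with $\poly$ gates and queries. Any entry of $M$ can be estimated to error $\zeta$, with failure probability $\xi'$, at cost $\poly\cdot\log(1/\xi')$. If the formula has a free index $j\in[m]$, the same circuits can be run on a superposition of indices.
\end{lemma}

\begin{proof}
We induct on the depth, keeping the normalization independent of $\zeta$. Products and linear combinations of block-encodings increase normalization, error, and cost by polynomial factors \cite[Lemmas 52 and 53]{GSLW}.

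For the third operation we use \cite[Theorem 56]{GSLW}. Let $q$ be a real polynomial of degree $d$ with $|q|\le\frac12$ on $[-1,1]$, and take an $(\alpha,\zeta')$-block-encoding of a Hermitian $M$ with $\|M\|\le\alpha$. The theorem uses it $O(d)$ times to give a $(1,4d\sqrt{\zeta'/\alpha}+\zeta'')$-block-encoding of $q(M/\alpha)$. The circuit is computable in time polynomial in $d$ and $\log(1/\zeta'')$.

By Jackson's theorem, $x\mapsto\chi(\alpha x)$ has a uniform $\zeta/2$-approximation on $[-1,1]$ of degree $\poly$. Divide this polynomial by $2(1+\max_{|x|\le\alpha}|\chi(x)|)$, and then choose $\zeta',\zeta''=1/\poly$ small enough. A constant number of levels composes a constant number of polynomials.

Entries are estimated by repeated Hadamard tests. A free index affects only the control register of the oracles.
\end{proof}

Explicit matrices are exact mathematical objects. Circuit errors enter our analysis only through the accuracy of estimates.

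\subsection{Searching and sampling constraints}

\begin{lemma}\label{lem:search}
Let $\psi_1,\ldots,\psi_m$ be real numbers bounded by $\poly$. Suppose that for every $\zeta\ge1/\poly$ a circuit controlled on $\ket j$ estimates $\psi_j$ to error $\zeta$, with failure probability $\xi'$, at cost $\poly\cdot\log(1/\xi')$. Then at cost $\sqrt m\cdot\poly$ one can
\begin{enumerate}
\item find $j$ with $\psi_j$ within any prescribed $1/\poly$ of the maximum;
\item draw $\poly$ independent samples from a distribution within any prescribed $1/\poly$, in $\ell_1$ norm, of $p_j\propto e^{\beta\psi_j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use amplitude amplification \cite{BHMT}: if a procedure accepts with probability $\Omega(1/m)$, then $O(\sqrt m\log(1/\xi'))$ calls sample its output conditioned on acceptance, except with probability $\xi'$. Take $\xi'=\xi/(m\cdot\poly)$ and let $\psi^*=\max_j\psi_j$.

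Lower a threshold $\theta$ in steps of $\zeta$, starting above $\psi^*$. For each $\theta$, amplify the event that a uniformly random $j$ has estimate at least $\theta$. Stop at the first returned $j$ for which a fresh estimate is at least $\theta-2\zeta$. Once $\theta\le\psi^*-\zeta$, the event has probability at least $1/(2m)$, and conditioned on it the estimate is wrong with probability at most $2m\xi'$. So we stop at some $\theta>\psi^*-2\zeta$, with $\psi_j\ge\theta-3\zeta>\psi^*-5\zeta$. This proves item 1.

Adding $7\zeta$ to an estimate of this $\psi_j$ gives $\bar\psi\in[\psi^*+\zeta,\psi^*+8\zeta]$. Now choose $j$ uniformly, compute an estimate $\tilde\psi_j$, and accept with probability $\min\{1,e^{\beta(\tilde\psi_j-\bar\psi)}\}$. Up to an additive $\xi'$, the index $j$ is accepted with probability within a factor $e^{\pm\beta\zeta}$ of $e^{\beta(\psi_j-\bar\psi)}$. For $\beta\zeta\le1$ the total acceptance probability is $\Omega(1/m)$, and the conditional distribution is within $O(\beta\zeta+m\xi')$ of $p$.
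\end{proof}

\section{The compression lemma}\label{app:compress}

\subsection{Domination of Gram matrices}

For $V\in\C^{n\times F}$ with $F\le\poly$, define
\begin{align*}
W_j(V)&=[L_{j1}V,\ b_{j1},\ \ldots,\ L_{jK}V,\ b_{jK}],\\
\Gamma_j(V)&=W_j(V)^\dagger W_j(V)\ \oplus\ \tr(V^\dagger P_jV)\ \oplus\ \|V\|_F^2 .
\end{align*}
The matrix $\Gamma_j(V)$ has order $K(F+1)+2$. Let $J$ be the diagonal matrix that assigns the sign $s_k$ to the columns of $L_{jk}V$ and to $b_{jk}$. Then
\begin{equation}\label{eq:W}
Z_j(VV^\dagger)=W_j(V)JW_j(V)^\dagger,\qquad\|W_j(V)\|^2\le K(\|V\|_F^2+1).
\end{equation}

\begin{remark}\label{rem:eval}
If $V$ is explicit, Lemma~\ref{lem:explicit} estimates $\Gamma_j(V)$, also in superposition over $j$. This gives estimates of $\|Z_j(VV^\dagger)_+\|$, $\theta(Z_j(VV^\dagger))$, and $\phi_j(VV^\dagger)$. Indeed, the nonzero eigenvalues of $WJW^\dagger$ are those of the small matrix $(W^\dagger W)^{1/2}J(W^\dagger W)^{1/2}$. The functions $\|Z_+\|$, $\theta$, and $h$ depend only on the positive eigenvalues, and are $1$-Lipschitz in them for the maximum norm. Finally, $\|M^{1/2}-N^{1/2}\|\le\|M-N\|^{1/2}$ for $M,N\succeq0$.
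\end{remark}

\begin{lemma}[Domination]\label{lem:dom}
Let $\|U\|_F\le1$ and $0<\delta\le1$. Suppose $\Gamma_j(V)\preceq\Gamma_j(U)+\delta I$ for all $j$. Then $V'=V/\sqrt{1+\delta}$ satisfies $\|V'\|_F\le1$ and
\[
f(V'V'^\dagger)\le f(UU^\dagger)+7K\sqrt\delta .
\]
\end{lemma}

\begin{proof}
Fix $j$ and write $W=W_j(U)$ and $\tilde W=W_j(V)$. The first block of the hypothesis says that
\[
\|\tilde Wy\|^2\le\|Wy\|^2+\delta\|y\|^2\qquad\text{for every }y .
\]
So the map $(Wy,\sqrt\delta\,y)\mapsto\tilde Wy$ is a contraction on its domain. Extend it by zero on the orthogonal complement. This gives $\tilde W=SW+\sqrt\delta\,S'$ with $\|S\|,\|S'\|\le1$. By \eqref{eq:W},
\[
\big\|Z_j(VV^\dagger)-SZ_j(UU^\dagger)S^\dagger\big\|\le2\sqrt{2K\delta}+\delta .
\]
Item 4 of Lemma~\ref{lem:h} and the Lipschitz property of $h$ now give
\[
h(Z_j(VV^\dagger))\le h(Z_j(UU^\dagger))+2\sqrt{2K\delta}+\delta .
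\]
The second block of the hypothesis gives $\tr(P_jVV^\dagger)\le\tr(P_jUU^\dagger)+\delta$. Hence every $\phi_j$, and therefore $f$, increases by at most $2\sqrt{2K\delta}+2\delta$.

The third block gives $\|V\|_F^2\le1+\delta$. Thus $\|V'\|_F\le1$ and $\|VV^\dagger-V'V'^\dagger\|_1\le\delta$. Rescaling therefore changes $f$ by at most $(K+1)\delta$. The total increase is at most $7K\sqrt\delta$.
\end{proof}

\subsection{Learning a dominated factor}

A \emph{multiplier} is a pair $(j,w)$, where $j\in[m]$ and $w\in\C^{K(F+1)+2}$ is a stored vector with $\|w\|\le1$. It defines the function $q(v)=w^\dagger\Gamma_j(V)w$ of $v=\vc V$.

To expand $q$, write $w=(w_1,\omega_1,\ldots,w_K,\omega_K,y,z)$ with $w_k\in\C^F$ and scalars $\omega_k,y,z$. Put
\[
E=\sum_kL_{jk}\otimes w_k^{\mathsf T},\qquad d=\sum_k\omega_kb_{jk}.
\]
Then $q(v)=\|Ev+d\|^2+|y|^2v^\dagger(P_j\otimes I)v+|z|^2\|v\|^2$. Equivalently,
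\[
q(v)=v^\dagger Qv+2\operatorname{Re}(r^\dagger v)+\|d\|^2,\qquad Q=E^\dagger E+|y|^2P_j\otimes I+|z|^2I,\qquad r=E^\dagger d .
\]
By Cauchy--Schwarz, $\|E\|^2\le K\sum_k\|w_k\|^2$ and $\|d\|^2\le K$. Hence $0\preceq Q\preceq KI$ and $\|r\|\le K$. In particular $q$ is convex, and for $\|v\|\le2$ and every $v'$,
\begin{equation}\label{eq:lip}
q(v')\ge q(v)+2\operatorname{Re}\big((Qv+r)^\dagger(v'-v)\big)\ge q(v)-6K\|v'-v\| .
\end{equation}

Given $0<\eta\le1$ and a list of $i$ multipliers, let $\Psi_i(v)=\|v\|^2+\eta\sum_{l\le i}q_l(v)$. Its minimizer is
\begin{equation}\label{eq:res}
v_i=-\eta\Big(I+\eta\sum_{l\le i}Q_l\Big)^{-1}\sum_{l\le i}r_l .
\end{equation}
We call the matrix $V^{(i)}$ with $\vc V^{(i)}=v_i$, and any multiple of it by a number in $[0,1]$, a \emph{resolvent factor}. The inverse in \eqref{eq:res} is the $1$-Lipschitz function $x\mapsto1/(1+\max\{x,0\})$ applied to $\eta\sum_lQ_l$. Therefore \emph{all resolvent factors with $\poly$ multipliers are explicit with the same constant depth, however the multipliers were obtained.}

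\begin{algorithm}[ht]
Set $\eta=\delta/(36K^2)$ and start with the empty list of multipliers\;
\For{$i=0,1,2,\ldots$}{
Let $V^{(i)}$ be given by \eqref{eq:res}, and let $H_j=\Gamma_j(V^{(i)})-\Gamma_j(U)$\;
Find $j$ with $\lambda_{\max}(H_j)\ge\max_{j'}\lambda_{\max}(H_{j'})-\delta/8$\;
Estimate $H_j$. Compute a vector $w$ with $\|w\|\le1$, and a number $\lambda$ within $\delta/8$ of both $\lambda_{\max}(H_j)$ and $w^\dagger H_jw$\;
\lIf{$\lambda\le3\delta/4$}{output $V^{(i)}$ and stop}
Append $(j,w)$ to the list\;}
\caption{Compression of a factor $U$.}\label{alg:compress}
\end{algorithm}

\begin{lemma}[Compression]\label{lem:compress}
Let $U\in\C^{n\times F}$ be explicit with $\|U\|_F\le1$, and let $1/\poly\le\delta\le1$. At cost $\sqrt m\cdot\poly$, Algorithm~\ref{alg:compress} outputs a resolvent factor $V$ with at most $144K^2/\delta^2$ multipliers such that $\Gamma_j(V)\preceq\Gamma_j(U)+\delta I$ for all $j$.
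\end{lemma}

\begin{proof}
If the algorithm stops, then $\lambda_{\max}(H_{j'})\le3\delta/4+\delta/8+\delta/8=\delta$ for every $j'$, as required. Otherwise the new multiplier satisfies
\begin{equation}\label{eq:viol}
q_{i+1}(v_i)-q_{i+1}(u)\ge\delta/2,\qquad\text{where }u=\vc U .
\end{equation}

To count the updates, let $\Delta_i=\Psi_i(u)-\Psi_i(v_i)$. The quadratic part of $\Psi_i$ dominates the identity and $v_i$ is its minimizer, so
\begin{equation}\label{eq:strong}
\Psi_i(v)\ge\Psi_i(v_i)+\|v-v_i\|^2\qquad\text{for all }v .
\end{equation}
In particular $\Delta_i\ge\|u-v_i\|^2\ge0$. We have $v_0=0$ and $\Delta_0=\|u\|^2\le1$.

Suppose inductively that $\Delta_i\le1$, so that $\|v_i\|\le2$. By \eqref{eq:lip} and \eqref{eq:strong}, every $v$ satisfies
\begin{align*}
\Psi_{i+1}(v)&\ge\Psi_i(v_i)+\eta q_{i+1}(v_i)+\|v-v_i\|^2-6K\eta\|v-v_i\|\\
&\ge\Psi_i(v_i)+\eta q_{i+1}(v_i)-9K^2\eta^2 .
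\end{align*}
Take $v=v_{i+1}$ and subtract from $\Psi_{i+1}(u)=\Psi_i(u)+\eta q_{i+1}(u)$. With \eqref{eq:viol} this gives
\[
\Delta_{i+1}\le\Delta_i-\frac{\eta\delta}2+9K^2\eta^2=\Delta_i-\frac{\delta^2}{144K^2}.
\]
So the induction continues, and there are at most $144K^2/\delta^2$ updates.

Both $V^{(i)}$ and $U$ are explicit, and $H_j$ has order $\poly$. Lemma~\ref{lem:explicit} therefore estimates $H_j$, and hence its largest eigenvalue, in superposition over $j$. By Lemma~\ref{lem:search}, each round costs $\sqrt m\cdot\poly$.
\end{proof}

\begin{corollary}\label{cor:comp}
On explicit inputs, Oracle~\ref{ora:comp} can be implemented at cost $\sqrt m\cdot\poly$, with a resolvent factor as output.
\end{corollary}

\begin{proof}
Apply Lemmas~\ref{lem:compress} and \ref{lem:dom} with $\delta=(\mu\tau/(7K))^2$.
\end{proof}

\section{Quantum SDP solver for matrix inequalities}\label{app:solver}

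\subsection{Implementation of Oracle~\ref{ora:dir}}

We use the matrix Hoeffding inequality \cite{Tropp}. The average of $N$ independent, identically distributed Hermitian $n\times n$ matrices of norm at most $\Lambda$ deviates from its mean by more than $t$ with probability at most $2n\exp(-Nt^2/(32\Lambda^2))$.

\begin{lemma}\label{lem:dir}
If $V\in\C^{n\times F}$ is a resolvent factor with $\poly$ multipliers and $\|V\|_F\le1$, then Oracle~\ref{ora:dir} can be implemented at cost $\sqrt m\cdot\poly$, with an explicit output.
\end{lemma}

\begin{proof}
Write $Z_j=Z_j(VV^\dagger)$ and $W_j=W_j(V)$.

\emph{An explicit approximation of the gradient.} By Remark~\ref{rem:eval} and Lemma~\ref{lem:search}, we can sample indices $j_1,\ldots,j_N$ from a distribution within $\mu/(8K)$ of $p$ in $\ell_1$ norm. This biases the mean of $G_j$ by at most $\mu/4$. For a suitable $N\le\poly$, the sample average of the $G_{j_i}$ is within $\mu/4$ of its mean.

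For each sampled $j$, compute $\tilde\theta_j\ge\mu$ within $\mu^2/(4K)$ of $\theta(Z_j)$. Put $\tilde Y_j=(Z_j-\tilde\theta_jI)_+/\mu$. Using $\tilde Y_j$ in place of $Y(Z_j)$ in \eqref{eq:G} changes $G_j$ by at most $\mu/4$. Hence
\[
\tilde G=\frac1N\sum_{i=1}^N\Big(P_{j_i}+\sum_ks_kL_{j_ik}^\dagger\tilde Y_{j_i}L_{j_ik}\Big)
\]
is explicit, with $\|\tilde G-G\|\le\mu$ and $\|\tilde G\|\le3K$.

\emph{A lower bound with few columns.} For real $x$ we have $(x-\mu)_+\le x^2/(4\mu)$. With \eqref{eq:W} this gives
\[
0\preceq\tilde Y_j\preceq\frac{Z_j^2}{4\mu^2}\preceq\frac K{2\mu^2}W_jW_j^\dagger .
\]
Since $P_j\succeq0$, it follows that
\begin{equation}\label{eq:B}
\tilde G\succeq-BB^\dagger,\qquad B=\sqrt{\frac K{2\mu^2N}}\ \big[L_{j_ik}^\dagger W_{j_i}\big]_{i\in[N],\,k\in[K]} .
\end{equation}
The matrix $B$ is explicit and has $M=NK^2(F+1)$ columns.

\emph{Filtering.} Consider the thresholds $\theta=-\mu,-2\mu,\ldots,-\lceil3K/\mu\rceil\mu$. Let $\chi_\theta$ equal $1$ on $(-\infty,\theta]$, equal $0$ on $[\theta+\mu,\infty)$, and be linear in between. Estimate the squared norm of every column of every matrix $\chi_\theta(\tilde G)B$ to error $\zeta=\mu^2/(12KM)$. A column \emph{passes} if its estimate $\nu$ is at least $\mu/(2M)$.

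If no column passes, output $x=0$. Otherwise take a passing column $y$ with the lowest $\theta$, and output the explicit vector $x=y/\sqrt{\nu+\zeta}$. Then $1-\mu/(3K)\le\|x\|^2\le1$. Also, $x$ lies in the spectral subspace of $\tilde G$ below $\theta+\mu\le0$. Thus
\begin{equation}\label{eq:ray}
x^\dagger\tilde Gx\le(\theta+\mu)\|x\|^2\le\min\{0,\ \theta+2\mu\}.
\end{equation}

Let $\lambda=\lambda_{\min}(\tilde G)$, with unit eigenvector $z$. If $\lambda>-\mu$, then $x^\dagger\tilde Gx\le0\le\min\{\lambda,0\}+\mu$. Otherwise there is a threshold $\theta'\in[\lambda,\lambda+\mu)$, and \eqref{eq:B} gives
\[
\|z^\dagger\chi_{\theta'}(\tilde G)B\|^2=\|z^\dagger B\|^2\ge-\lambda\ge\mu .
\]
Some column of $\chi_{\theta'}(\tilde G)B$ then has squared norm at least $\mu/M$, and passes. So $\theta\le\theta'$, and \eqref{eq:ray} gives $x^\dagger\tilde Gx\le\lambda+3\mu$.

In both cases $x^\dagger\tilde Gx\le\min\{\lambda,0\}+3\mu=\min_{X'\in\X}\tr(\tilde GX')+3\mu$. Replacing $\tilde G$ by $G$ on both sides costs at most $2\mu$.
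\end{proof}

\subsection{The solver}

\begin{theorem}\label{thm:normal}
For an instance in normal form with explicit data, a quantum algorithm of cost $\sqrt m\cdot\poly$ outputs, with probability at least $1-\xi$, a resolvent factor $V$ such that $\|V\|_F\le1$ and $g(VV^\dagger)\le\min_\X g+\epsilon$. It also estimates $g(VV^\dagger)$ to error $\epsilon$.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:master} with Lemma~\ref{lem:dir} and Corollary~\ref{cor:comp}. Correctness is Theorem~\ref{thm:master}.

It remains to check that nesting depth does not accumulate. Every $V_t$ is a resolvent factor with at most $T+1$ columns and at most $144K^2/\delta^2$ multipliers. These bounds and the depth of its formula are independent of $t$. The formulas for $x_t$ and $U_t$ add a fixed number of levels. They are used only to measure the multipliers of $V_{t+1}$, and are then discarded. So one polynomial bounds the cost of all circuits, and each of the $T$ rounds costs $\sqrt m\cdot\poly$.

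The final estimate follows from Remark~\ref{rem:eval} and Lemma~\ref{lem:search}.
\end{proof}

\begin{theorem}\label{thm:main}
Given Oracles~\ref{ora:mat}--\ref{ora:a}, there is a quantum algorithm using
\[
\sqrt m\cdot\poly(K,\epsilon^{-1},\log m,\log n,\log\xi^{-1})
\]
gates and queries that, with probability at least $1-\xi$, does one of the following.
\begin{enumerate}
\item It reports correctly that $\Sol_0=\emptyset$.
\item It outputs a classical description of a matrix $V$ with $VV^\dagger\in\Sol_\epsilon$.
\end{enumerate}
The description length and the number of columns of $V$ are $\poly(K,\epsilon^{-1},\log m)$. For every $\zeta\ge1/\poly$, the description yields a $(\poly,\zeta)$-block-encoding of $V$ with $\poly$ gates and queries.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:normal}, and then Theorem~\ref{thm:normal} with accuracy $\epsilon'=\epsilon^2/27$. If the estimate of $g(VV^\dagger)$ is at most $2\epsilon'$, output the multipliers of $V$. In that case $g(VV^\dagger)\le\epsilon^2/9$, so $VV^\dagger\in\Sol_\epsilon$.

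Otherwise report infeasibility. This is correct because $\Sol_0\ne\emptyset$ implies $g(VV^\dagger)\le\epsilon'$, and hence an estimate of at most $2\epsilon'$. The block-encoding comes from Lemma~\ref{lem:explicit}.
\end{proof}

\begin{corollary}[Optimization]\label{cor:opt}
Let $R,\tilde R\ge1$, and let $A_0$ have the form \eqref{eq:Z}. Let $\mathrm{OPT}$ be the minimum of $\tr(A_0X)$ over $X\succeq0$ with $\tr X\le R$ that satisfy \eqref{eq:SDP} without slack. Suppose there are $Y_j\succeq0$ and $y_j\ge0$ with $\sum_j(\tr Y_j+y_j)\le\tilde R$ such that
\[
\mathrm{OPT}\le\tr(A_0X)+\sum_j\tr\big(Y_j(Z_j(X)-D_j)\big)+\sum_jy_j\big(\tr(A_jX)-a_j\big)
\]
for all $X\succeq0$ with $\tr X\le R$. Then $\mathrm{OPT}$ can be estimated to error $\epsilon$ at cost $\sqrt m\cdot\poly(K,R\tilde R/\epsilon,\log m,\log n)$.
\end{corollary}

\begin{proof}
Add the constraint $\tr(A_0X)\le a_0$. Divide $X$ and all constraints by $R$, and apply Theorem~\ref{thm:main} with accuracy $\epsilon'/R$. If $a_0\ge\mathrm{OPT}$, a solution is returned. If a solution is returned, the displayed inequality gives $\mathrm{OPT}\le a_0+(1+\tilde R)\epsilon'$. Bisect over $a_0\in[-KR,R]$ with $\epsilon'=\epsilon/(4\tilde R)$.
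\end{proof}

\begin{corollary}[Exponentially many terms]\label{cor:avg}
Theorem~\ref{thm:main} remains true, with description length now also polynomial in $\log n$ and $\log\xi^{-1}$, if the part of $Z_j$ linear in $X$ is $\mathbb E_{k\sim\pi}[s_kL_{jk}XL_{jk}^\dagger]$. Here $\pi$ is any efficiently samplable distribution, and $K$ bounds only the number of vectors.
\end{corollary}

\begin{proof}
Replace $\pi$ by $O(\epsilon^{-2}\log(mn/\xi))$ samples. Apply the matrix Hoeffding inequality to the Hermitian dilations of $s_kL_{jk}\otimes\overline{L_{jk}}$, with a union bound over $j$. For all $j$ and all $X\in\X$, the matrix $Z_j(X)$ changes by at most $\epsilon/4$ in Frobenius norm. Solve the sampled instance with right-hand sides $D_j+\frac\epsilon4I$ and slack $\epsilon/2$, after dividing it by $2$ to restore the norm bounds.
\end{proof}

\section{Lower bounds}\label{app:lower}

The factor $\sqrt m$ is necessary by the lower bound of Ref.~\cite{BKL}, whose instances have the form \eqref{eq:SDP}. In this appendix the decision problem is to distinguish $\Sol_0\ne\emptyset$ from $\Sol_\epsilon=\emptyset$.

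\begin{theorem}\label{thm:classical}
If the oracles are given as circuits and $m$, $K$, and $\lceil1/\epsilon\rceil$ are given in unary, the decision problem is complete for promise $\mathsf{BQP}$. For $m=1$, $K=2$, $2$-sparse data, and $\epsilon=\Theta(\log^{-2}n)$, every bounded-error classical algorithm makes $\tilde\Omega(\sqrt n)$ queries. This remains true if it can sample rows and entries in proportion to their squared magnitudes.
\end{theorem}

\begin{proof}
Membership is Theorem~\ref{thm:main}. For hardness, let $C=C_t\cdots C_1$ be a circuit on $\ell$ qubits with $2$-sparse gates, and let $p=|\bra0C\ket0|^2$. On $\C^{t+1}\otimes\C^{2^\ell}$ put
\[
L=\sum_{i=1}^t\ket i\bra{i-1}\otimes C_i,\qquad b=\frac{\ket{0,0}}{\sqrt{t+1}},\qquad P=\ket{t,0}\bra{t,0}.
\]
Consider the constraints
\[
LXL^\dagger+bb^\dagger-X\preceq0,\qquad\tr(PX)\le\frac1{3(t+1)} .
\]
The matrix $X^*=\sum_{i=0}^tL^ibb^\dagger(L^\dagger)^i$ has trace $1$ and satisfies the first constraint with equality. Also $\tr(PX^*)=p/(t+1)$. So $p\le1/3$ implies $\Sol_0\ne\emptyset$.

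Conversely, let $X\in\Sol_\epsilon$. Iterating $X\succeq LXL^\dagger+bb^\dagger-\epsilon I$ and using $L^{t+1}=0$ gives $X\succeq X^*-(t+1)\epsilon I$. Hence $p\le\frac13+(t+1)(t+2)\epsilon$. With $\epsilon=1/(50(t+1)(t+2))$, we conclude that $p\ge9/25$ implies $\Sol_\epsilon=\emptyset$. Distinguishing $p\le1/3$ from $p\ge9/25$ is hard for promise $\mathsf{BQP}$ for circuits of Hadamard, NOT, and Toffoli gates.

For the query bound, take $C=H^{\otimes\ell}O_2H^{\otimes\ell}O_1H^{\otimes\ell}$, where $O_1,O_2$ are unknown diagonal sign matrices. Then $t=3\ell+2$. Aaronson and Ambainis \cite{AA} show that distinguishing $|\bra0C\ket0|\le1/100$ from $\bra0C\ket0\ge3/5$ takes $\Omega(2^{\ell/2}/\ell)$ classical queries. An entry of $L$ costs at most one such query. The magnitudes of the entries do not depend on $O_1,O_2$, so sampling reveals nothing further.
\end{proof}

\begin{theorem}\label{thm:limits}
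With $m,K=O(1)$ and $\epsilon=\Omega(1/\log n)$, the decision problem needs $\tilde\Omega(\sqrt n)$ quantum queries after any one of the following changes.
\begin{enumerate}
\item The condition $\tr X\le1$ is replaced by $\tr X=1$.
\item The negative part of $A_j$ is given only by a block-encoding.
\item The slack $\epsilon I$ is replaced by an arbitrary $E\succeq0$ with $\tr E\le\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
We reduce from deciding whether some $z\in\{0,1\}^\ell$ is marked, which needs $\Omega(2^{\ell/2})$ queries \cite{BBBV}. Let $\Pi$ project onto the marked strings. For item 1 use $\tr((I-\Pi)X)\le0$, and for item 2 use $\tr(-\Pi X)\le-1$, both with $\epsilon=1/2$.

For item 3, work on $\C^{\ell+1}\otimes(\C^2)^{\otimes\ell}$. Let $\Pi_i=\ket i\bra i\otimes I$ and $\Pi_<=I-\Pi_\ell$. For $\sigma\in\{0,1\}$ let
\[
N_\sigma=\sum_{i=1}^\ell\ket{i-1}\bra i\otimes(\ket0\bra\sigma)_{\text{qubit }i}.
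\]
With $P=\ket\ell\bra\ell\otimes(I-\Pi)$, impose
\[
\Pi_<X\Pi_<\preceq\sum_\sigma N_\sigma XN_\sigma^\dagger,\qquad\bra{0,0}X\ket{0,0}\ge\frac1{\ell+1},\qquad\tr(PX)\le0 .
\]
If $z$ is marked, the uniform mixture of the states $\ket{i,z_1\cdots z_i0\cdots0}$ for $0\le i\le\ell$ is feasible.

If nothing is marked, then $P=\Pi_\ell$. Suppose $X$ satisfies the first constraint with slack $E$ and the other two with slack $\epsilon$. Since $\sum_\sigma N_\sigma^\dagger\Pi_{i-1}N_\sigma=\Pi_i$, we have $\tr(\Pi_{i-1}X)\le\tr(\Pi_iX)+\tr(\Pi_{i-1}E)$. Summing over $i$ gives
\[
\frac1{\ell+1}-\epsilon\le\tr(\Pi_0X)\le\tr(\Pi_\ell X)+\epsilon\le2\epsilon .
\]
This is impossible for $\epsilon=1/(4(\ell+1))$.
\end{proof}

\section{Application: reachability bounds for switched systems}\label{app:switch}

We first recall why \eqref{eq:switch} is a certificate. For a fixed sequence of modes, $x_t=\mathcal C_t(u_0,\ldots,u_{t-1})^{\mathsf T}$ with $\mathcal C_{t+1}=[M_{j_t}\mathcal C_t,\ b]$. Induction using \eqref{eq:switch} gives $\mathcal C_t\mathcal C_t^\dagger\preceq X$. Therefore $|c^\dagger x_t|^2\le c^\dagger Xc$.

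\begin{corollary}\label{cor:switch}
Let $\|M_j\|\le1-\gamma$ and $\|b\|,\|c\|\le1$, with access as in Oracles~\ref{ora:mat} and \ref{ora:vec}. Suppose \eqref{eq:switch} has a solution $X\succeq0$ with trace at most $R$, where $R\ge1$. Let $\nu_R$ be the least value of $c^\dagger Xc$ among such solutions. At cost $\sqrt m\cdot\poly(R,\gamma^{-1},\epsilon^{-1},\log m,\log n)$ one can output, with probability at least $2/3$, a description of $\hat X\succeq0$ that satisfies \eqref{eq:switch} exactly and has $c^\dagger\hat Xc\le\nu_R+\epsilon$.
\end{corollary}

\begin{proof}
Let $\epsilon'=\gamma\epsilon/3$. For each multiple $a$ of $\epsilon'$ in $[0,R+\epsilon']$, add the constraint $c^\dagger Xc\le a$, rescale by $R$, and apply Theorem~\ref{thm:main} with accuracy $\epsilon'/R$. Keep the solution $X$ for the least successful $a$. It satisfies \eqref{eq:switch} with slack $\epsilon'I$, and $c^\dagger Xc\le\nu_R+2\epsilon'$.

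Put $\hat X=X+(\epsilon'/\gamma)I$. Since $M_jM_j^\dagger\preceq(1-\gamma)I$,
\[
M_j\hat XM_j^\dagger+bb^\dagger\preceq X+\epsilon'I+\frac{\epsilon'}\gamma(1-\gamma)I=\hat X .
\]
Finally, $c^\dagger\hat Xc\le\nu_R+2\epsilon'+\epsilon/3\le\nu_R+\epsilon$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AA} S.~Aaronson and A.~Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. STOC 2015.
\bibitem{AG19} J.~van Apeldoorn and A.~Gily\'en. Improvements in quantum SDP-solving with applications. ICALP 2019. arXiv:1804.05058.
\bibitem{AGGW} J.~van Apeldoorn, A.~Gily\'en, S.~Gribling, and R.~de Wolf. Quantum SDP-solvers: better upper and lower bounds. FOCS 2017.
\bibitem{BRR} M.~Benedetti, A.~Rosmanis, and M.~Rosenkranz. Probabilistic quantum algorithm for Lyapunov equations and matrix inversion. arXiv:2508.04689.
\bibitem{BBBV} C.~Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani. Strengths and weaknesses of quantum computing. SIAM J.\ Comput.\ 26, 1997.
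\bibitem{BEFB} S.~Boyd, L.~El Ghaoui, E.~Feron, and V.~Balakrishnan. \emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, 1994.
\bibitem{BDGV} F.~Brand\~ao, A.~Dalzell, A.~Gily\'en, and F.~Vasconcelos. Solving sparse SDPs in sublinear time: a classical algorithm inspired by the quantum OR lemma. arXiv:2609.40302.
\bibitem{BKL} F.~Brand\~ao, A.~Kalev, T.~Li, C.~Y.-Y.~Lin, K.~Svore, and X.~Wu. Quantum SDP solvers: large speed-ups, optimality, and applications to quantum learning. ICALP 2019. arXiv:1710.02581.
\bibitem{BS17} F.~Brand\~ao and K.~Svore. Quantum speed-ups for solving semidefinite programs. FOCS 2017.
\bibitem{BHMT} G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp. Quantum amplitude amplification and estimation. Contemp.\ Math.\ 305, 2002.
\bibitem{CLLW} N.-H.~Chia, T.~Li, H.-H.~Lin, and C.~Wang. Quantum-inspired sublinear algorithm for solving low-rank semidefinite programming. arXiv:1901.03254.
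\bibitem{Clayton} C.~Clayton, J.~Leng, G.~Yang, Y.-L.~Qiao, M.~Lin, and X.~Wu. Differentiable quantum computing for large-scale linear control. arXiv:2411.01391.
\bibitem{Douglas} R.~Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. Proc.\ Amer.\ Math.\ Soc.\ 17, 1966.
\bibitem{GSLW} A.~Gily\'en, Y.~Su, G.~H.~Low, and N.~Wiebe. Quantum singular value transformation and beyond. STOC 2019. Numbering as in arXiv:1806.01838.
\bibitem{HHL} A.~Harrow, A.~Hassidim, and S.~Lloyd. Quantum algorithm for linear systems of equations. Phys.\ Rev.\ Lett.\ 103, 2009.
\bibitem{Hazan} E.~Hazan. Sparse approximate solutions to semidefinite programs. LATIN 2008.
\bibitem{KP} I.~Kerenidis and A.~Prakash. Quantum gradient descent for linear systems and least squares. Phys.\ Rev.\ A 101, 2020.
\bibitem{LRS} J.~Lee, P.~Raghavendra, and D.~Steurer. Lower bounds on the size of semidefinite programming relaxations. STOC 2015.
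\bibitem{MLW} M.~Minervini, N.~Liu, and M.~Wilde. Bose--Einstein thermal operators for semidefinite optimization. arXiv:2605.27228.
\bibitem{Nesterov} Y.~Nesterov. Smooth minimization of non-smooth functions. Math.\ Program.\ 103, 2005.
\bibitem{RSWPL} P.~Rebentrost, M.~Schuld, L.~Wossnig, F.~Petruccione, and S.~Lloyd. Quantum gradient descent and Newton's method for constrained polynomial optimization. arXiv:1612.01789.
\bibitem{SL} M.~Serry and J.~Liu. Succinct infinite-horizon Lyapunov and LQR value problems are BQP-complete. arXiv:2611.12757.
\bibitem{SLBB} R.~Somma, G.~H.~Low, D.~Berry, and R.~Babbush. Quantum algorithm for linear matrix equations. arXiv:2508.02822.
\bibitem{Tropp} J.~Tropp. User-friendly tail bounds for sums of random matrices. Found.\ Comput.\ Math.\ 12, 2012.
\bibitem{WL} Y.~Wang and J.-P.~Liu. Sign embedding quantum algorithms for matrix equations and matrix functions. arXiv:2604.25333.
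\end{thebibliography}

\end{document}
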